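# A Harmonic-Measure Scaling Law for Covert Communication with Fixed-Size Arrays over MIMO AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over MIMO AWGN channels when the transmit array has a fixed physical size, the channel gains obey the scalar wave equation in a known medium, and the warden is only known to lie in a given region. With $N_a$ transmit antennas, $N_w=o(\sqrt n)$ warden antennas and blocklength $n$, we show that the largest covert rate is
$$\sum_i\log\big(1+N_aT^{-\omega_i+o(1)}\big),\qquad T=N_aN_w\sqrt n .$$
Here $\omega_i$ is the probability that a planar Brownian motion started at the $i$th receive antenna reaches the warden's region before the array. In three dimensions, that region is revolved about the array's axis and the motion runs in a plane through the axis.

The law is proved for linear arrays in three-dimensional free space, for solid arrays in arbitrary planar media, and for solid arrays in rotationally symmetric three-dimensional configurations. The converse covers all antenna placements, codes and keys. Evenly spaced arrays with at least $\log^7 n$ antennas achieve it.

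For solid arrays and fixed $N_w$, without any symmetry, we show that the square-root law survives massive MIMO if and only if the warden's region separates the receiver from the transmitter. In that case, for a single-antenna receiver and warden, we find the exact square-root constants, and a threshold beyond which only boundedly many messages can be sent without a key.

## I. Introduction

Encryption hides what a radio says, but it does not hide that the radio is transmitting. In covert communication, a transmitter, Alice, must deliver a message to a receiver, Bob, while a warden, Willie, remains unable to tell her transmission from noise. Over additive white Gaussian noise (AWGN) channels, only $\mathcal O(\sqrt n)$ nats can be sent in this way in $n$ channel uses [1]–[3].

The square-root law also governs multiple-input multiple-output (MIMO) channels of fixed dimension, unless Alice knows a null space of Willie's channel. The first-order constants are given in [4], [5] and the second-order term in [6]. Bendary, Abdelaziz and Koksal [7] asked whether the law persists when the number of transmit antennas grows with the blocklength and Willie's channel is unknown. They showed that a line-of-sight beam becomes covert at full power with about $N_w\sqrt n$ antennas at fixed spacing. Such an array grows without bound. They also considered arrays of fixed length, but their argument does not settle that case (Remark 1).

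This paper addresses their question for an array of fixed size. We take the channel gains from the wave equation, as was done for network capacity in [8], and we let Willie stand anywhere in a prescribed region. Near-field covert beams have been designed numerically, for example in [9]. We are not aware of an earlier converse over all arrays, or of a scaling law, for this problem.

The difficulty is that a wave cannot be made arbitrarily small on one region while it stays large at a given point and its sources stay bounded. We determine the exact exponent of this tradeoff in the three settings listed in the abstract. Our contributions are the following.

- **The scaling law.** In these settings we find the covert rate, up to a factor $T^{o(1)}$ in the signal-to-noise ratio (SNR), for $N_a\ge\log^7n$ and $N_w=o(\sqrt n)$. For one receive antenna and fixed $N_w$, polylogarithmically many antennas carry $n^{1-\omega/2+o(1)}$ nats. If $\omega<1$, no key is needed, and the threshold for a positive rate is $N_a=n^{\omega/(2-2\omega)+o(1)}$. The exponent does not depend on the wavelength or the medium.
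- **A topological criterion.** For a solid array in any geometry and fixed $N_w$, the square-root law can be overcome exactly when some path joins Alice to Bob without entering Willie's region.
- **The square-root regime.** When there is no such path and $N_b=N_w=1$, we find the exact constants with a key, without a key, and with information secrecy (IS).

Several ideas come from analysis. The ability of a small source to shape its field almost arbitrarily underlies superdirectivity [10] and active exterior cloaking [11]. Rüland and Salo [12] derive polynomial bounds on the cost of such approximation from propagation of smallness [13] by duality, and we use their duality. Their exponents are not explicit. Harmonic measure is the classical exponent for holomorphic functions [14], and the optimal exponent for harmonic functions on concentric balls is given in [15]. Limits of normalized logarithms, our main tool, were studied for harmonic functions by Zahariuta [16].

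We show that such limits are subharmonic for planar and for axially symmetric waves, including across the axis. Applied to Alice's field, this gives the converse. Applied to the reciprocal field, it gives achievability. The bounds meet because the two hitting probabilities sum to one.

*Organization:* Section II gives the model. Sections III–V state the three theorems, Section VI evaluates examples, and Section VII concludes. The proofs are in the appendices.

*Notations:* Logarithms are natural, $[\cdot]^+=\max(0,\cdot)$, and $\dagger$ is the conjugate transpose. The Kullback–Leibler (KL) divergence is $\mathcal D(\cdot\|\cdot)$, and $\mathbb P_0$ is the law of pure noise. The letters $c,C$ denote positive constants independent of $n$.

## II. System Model

Waves propagate in $\mathbb R^d$, $d\in\{2,3\}$, according to the Helmholtz equation $(\Delta+q)u=0$. The medium $q$ is bounded, has $\operatorname{Im}q\ge0$, and equals a constant $\kappa^2>0$ outside a bounded set and near Alice's array. Let $G$ be the outgoing Green's function. In three-dimensional free space, $G(y,y')=e^{\mathrm i\kappa|y-y'|}/(4\pi|y-y'|)$. We use three standard facts; see [17, Ch. 8] for the scattering theory.

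- **(G1)** $G$ is symmetric, continuous off the diagonal, and bounded on $\{|y-y'|\ge\varepsilon\}$ for each $\varepsilon>0$.
- **(G2)** For compactly supported $f$, the only outgoing solution of $(\Delta+q)u=-f$ is $\int G(\cdot,y)f(y)\,dy$.
- **(G3)** A solution in a ball and its gradient are bounded, on the concentric ball of half the radius, by a constant times the $L^2$ norm of the solution.

Alice's antennas $a_1,\dots,a_{N_a}$ lie in a fixed aperture $\mathcal A$. The aperture is either *solid*, meaning the closure of a bounded open set with smooth boundary, or a segment in $\mathbb R^3$.

Willie's region $\mathcal W$ is the closure of a nonempty open set with smooth compact boundary. It may be unbounded, and it is disjoint from $\mathcal A$. Willie places $N_w$ antennas at any points $w_1,\dots,w_{N_w}\in\mathcal W$, not necessarily distinct. Bob has $N_b$ antennas at fixed distinct points $b_i\notin\mathcal A\cup\mathcal W$.

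An input $\mathbf x\in\mathbb C^{N_a}$ creates the field
$$u_{\mathbf x}(y)=\sum_j x_jG(y,a_j)=\mathbf h_y\mathbf x .$$
In each channel use, Bob and Willie receive
$$Y_{b,i}=u_{\mathbf X}(b_i)+Z_{b,i},\qquad Y_{w,l}=u_{\mathbf X}(w_l)+Z_{w,l},$$
with independent $\mathcal{CN}(0,1)$ noises. Alice knows $q$, $\mathcal W$ and the $b_i$, but not the $w_l$. We fix $P,\delta>0$; our $\delta$ is the $2\delta_{kl}^2$ of [7].

**Definition 1.** A *covert code* of rate $R$ maps a uniform message $M$ with $e^{nR}$ values, private randomness, and possibly a secret key shared with Bob, to a codeword with $\sum_t\|\mathbf x_t\|^2\le nP$. It satisfies $\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\mathbb P_0)\le\delta$ for all positions of Willie. A sequence of rates is *achievable* if Bob's average error probability $P_e$ tends to zero. It is achievable *with IS* if also $\mathrm I(M;\mathbf Y_w^n)\to0$ uniformly over Willie's positions.

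**Definition 2.** Let $k=\dim\mathcal A$. A sequence of arrays is *space-filling* if every $k$-dimensional cube in $\mathcal A$ of side $\ell\ge CN_a^{-1/k}$ contains at least $cN_a\ell^k$ antennas. Uniform linear arrays and cubic lattices are examples.

The exact law concerns three settings.

1. **Linear array.** The medium is three-dimensional free space and $\mathcal A$ is a segment. Every field is then invariant under rotations about the axis of $\mathcal A$. We replace $\mathcal W$ by its solid of revolution, which leaves the set of Willie's channels unchanged. We assume that no two of Bob's antennas lie on the same circle about the axis.
2. **Planar medium.** Here $d=2$ and $\mathcal A$ is solid, with no further restriction.
3. **Rotational symmetry.** Here $d=3$ and $\mathcal A$ is solid. The medium, $\mathcal A$ and $\mathcal W$ are invariant under rotations about an axis that contains Bob's antennas. Alice's antenna positions need not be symmetric.

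**Definition 3.** Let $\Pi$ be $\mathbb R^2$ in Setting 2, and a plane through the axis otherwise. For $y\in\Pi$, the *harmonic measure* $\omega(y)$ is the probability that Brownian motion in $\Pi$ started at $y$ hits $\mathcal W$ before $\mathcal A$. We put $\omega_i=\omega(b_i)$, after rotating $b_i$ into $\Pi$ if necessary.

**Problem 1.** How does the largest covert rate scale jointly with $n$, $N_a$ and $N_w$?

**Problem 2.** In which geometries can the square-root law be overcome, and what is achievable in the others?

| Geometry | Receive antennas | Quantity | Result |
|---|---|---|---|
| Settings 1–3 | $N_b$ fixed, $N_w=o(\sqrt n)$ | Exact exponents | Theorem 1 |
| Any, solid array | $N_b,N_w$ fixed | Criterion for the square-root law | Theorem 2 |
| Separated, solid array | $N_b=N_w=1$ | Exact constants | Theorem 3 |

## III. Covert Communication with a Fixed-Size Array

A full-power input can deliver an SNR of order $N_aN_w$ to Willie, while covertness allows only order $1/\sqrt n$. The required attenuation is therefore
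$$T\triangleq N_aN_w\sqrt n .$$
The next theorem says that, in decibels, Bob's $i$th antenna must suffer exactly the fraction $\omega_i$ of this attenuation.

**Theorem 1.** *In Settings 1–3, let $N_a$ and $N_w=o(\sqrt n)$ depend on $n$.*

1. *For any arrays in $\mathcal A$ and any key, every achievable sequence of rates satisfies*
$$R\le\sum_{i=1}^{N_b}\log\big(1+N_aT^{-\omega_i+o(1)}\big).$$
2. *For space-filling arrays with $N_a\ge\log^7n$, there is an achievable sequence with*
$$R\ge\sum_{i=1}^{N_b}\log\big(1+N_aT^{-\omega_i-o(1)}\big).$$
*If $\min_i\omega_i<1$ and $N_w=n^{o(1)}$, it is achievable without a key and with IS.*

*Proof:* Appendix C gives the proof, which runs as follows. Every code yields a single field that is small on all of $\mathcal W$. Its normalized logarithm is subharmonic in the limit, which bounds its value at Bob. Conversely, if the required beam did not exist, sources in $\mathcal W$ could cancel a source at Bob on Alice's array more accurately than the same principle permits. ∎

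To see where the exponent comes from, let $\mathcal A$ be a ball of radius $r_a$. Let Bob be at distance $r_b$ from its center, and Willie anywhere beyond distance $r_w>r_b$. A multipole of high order $m$ decays roughly as $(r_a/r)^m$. If $(r_a/r_w)^{2m}=1/T$, then Bob's attenuation is $T^{\omega}$ with $\omega=\log(r_b/r_a)/\log(r_w/r_a)$.

### A. Scaling with the Number of Transmit Antennas

Substitution in Theorem 1 gives the following. In both corollaries the arrays are as in part 2 and $N_w$ is fixed.

**Corollary 1.** *In Settings 1–3, let $\omega_*=\min_i\omega_i<1$, $N_a=n^{\gamma+o(1)}$ with $\gamma\ge0$, and $\gamma_c=\omega_*/(2-2\omega_*)$. The largest achievable rate satisfies*
$$nR=n^{1-\omega_*/2+\gamma(1-\omega_*)+o(1)}\qquad(\gamma<\gamma_c),$$
$$R=\Big(\sum_i\big[\gamma(1-\omega_i)-\tfrac{\omega_i}{2}\big]^++o(1)\Big)\log n\qquad(\gamma>\gamma_c).$$

**Corollary 2.** *In Settings 1–3, let $N_b=1$ and $\log N_a/\log n\to\infty$. The ratio of the largest covert rate to the ordinary capacity, $\log N_a+\mathcal O(1)$, tends to $1-\omega_1$.*

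**Remark 1.** Theorem 4 of [7] also asserts that a full-power beam from an array of fixed length becomes covert as $N_a\to\infty$. At fixed length, however, the normalized pattern tends to a sinc function while Willie's gain grows linearly in $N_a$. The leaked power thus diverges outside the null directions. In Setting 1 we always have $\omega_1>0$, so by Corollary 2 no other code recovers the ordinary capacity in the present model.

**Remark 2.** The theorem is asymptotic. The $o(1)$ terms depend on the geometry, medium and wavelength, and we do not bound their speed of convergence. As in [7], the power constraint applies to the antenna inputs and mutual coupling is not modeled.

## IV. When Can the Square-Root Law Be Overcome?

We now drop all symmetry assumptions. We say that $\mathcal W$ *separates* Bob from Alice if every path from a point $b_i$ to $\mathcal A$ meets $\mathcal W$.

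**Theorem 2.** *Let $d\in\{2,3\}$, let $\mathcal A$ be solid, and fix $N_w$.*

1. *If $\mathcal W$ separates Bob from Alice, then every achievable sequence has $nR=\mathcal O(\sqrt n)$, whatever the array, the power and the key.*
2. *Otherwise, for space-filling arrays with $N_a\ge\log^7n$, there is $\beta<1$ such that $R\ge\log(1+N_aT^{-\beta})$ is achievable for large $n$, without a key and with IS.*
3. *If every $b_i$ can be joined to $\mathcal W$ by a path avoiding $\mathcal A$, there is $\alpha>0$ such that every achievable sequence has $R\le N_b\log(1+N_aT^{-\alpha})$ for large $n$.*

*Proof:* See Appendix D. Part 1 is Huygens' principle. Parts 2 and 3 use a strong maximum principle in place of subharmonicity. ∎

Any opening in Willie's region, however narrow, therefore gives a throughput exponent above $1/2$. It also gives a positive rate with polynomially many antennas. Under the condition of part 3, polynomially many are necessary.

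## V. The Square-Root Regime with and without a Secret Key

Let $N_b=N_w=1$, and let $\mathcal W$ separate Bob's antenna $b$ from Alice. Define
$$\Gamma\triangleq\sup\Big\{|u_{\mathbf x}(b)|:\ \sup_{\mathcal W}|u_{\mathbf x}|\le1\Big\},$$
where the supremum runs over all finite arrays in $\mathcal A$ and all inputs. The *scaling* is the supremum of $\liminf\sqrt{n/\delta}\,R$ over achievable sequences, which is the normalization of [2], [7].

**Theorem 3.** *In this situation, let $\mathcal A$ be solid and let the arrays be space-filling with $N_a\to\infty$. Then $0<\Gamma<\infty$, and the following hold.*

1. *With a key, the scaling is $\sqrt2\,\Gamma^2$.*
2. *If $\Gamma>1$, the scaling without a key is $\sqrt2\,\Gamma^2$. Without a key and with IS, it is $\sqrt2\,(\Gamma^2-1)$.*
3. *If $\Gamma\le1$, every keyless covert code with $P_e\le1/2$ has $nR\le C_0(1+\delta)^2$, where $C_0$ is an absolute constant.*

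*Proof:* See Appendix E. Covertness at each point of $\mathcal W$ implies covertness against a virtual warden who hears Bob's own signal divided by $\Gamma$. ∎

Part 3 applies whenever $\mathcal W$ is a bounded shell around Alice and Bob is far enough outside it. This is so even though each individual position of Willie leaves Alice a null space of dimension at least $N_a-1$.

## VI. Numerical Illustration

The table evaluates Corollary 1 in three-dimensional free space with $N_b=N_w=1$. The values of $\omega$ follow from polar, elliptic and bipolar coordinates, respectively.

| Geometry | $\omega$ | Nats with $\log^7n$ antennas | $\gamma_c$ |
|---|---|---|---|
| Unit ball; Bob at distance $10$; Willie beyond distance $1000$ | $1/3$ | $n^{5/6}$ | $1/4$ |
| Segment of length $2$; Bob broadside at distance $10$; Willie outside the spheroid with foci at its ends and semi-minor axis $100$ | $\frac{\operatorname{arsinh}10}{\operatorname{arsinh}100}\approx0.57$ | $n^{0.72}$ | $0.65$ |
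| Unit ball at $0$; Willie in the unit ball at $4$; Bob at $10$ on the same line | $\approx0.67$ | $n^{0.67}$ | $1.00$ |

In the last row,
$$\omega=\frac12+\frac{\log\big[(8+\sqrt3)/(8-\sqrt3)\big]}{2\log(2+\sqrt3)}.$$
There Willie is always closer to Alice than Bob is, and he may stand directly between them. The square-root law is still overcome, without a key.

## VII. Conclusion

For a solid array of fixed size, the square-root law is governed by topology: it holds exactly when the warden's region separates the two parties. For linear, planar and rotationally symmetric configurations, a harmonic measure gives the throughput exponent, the number of antennas needed for a positive rate, and the fraction of capacity retained in the massive MIMO limit. The exact exponent for a solid three-dimensional array without symmetry remains open, as does the effect of imperfect knowledge of the medium.

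## Appendix A: Two Coding Lemmas

Define $\lambda_n>0$ by $\lambda_n-\log(1+\lambda_n)=\delta/n$, so that $\lambda_n\sim\sqrt{2\delta/n}$.

**Lemma 1.** *For every covert code there are inputs $\mathbf x^{(i)}$ with $\|\mathbf x^{(i)}\|^2\le P$ and $\sup_{\mathcal W}|u_{\mathbf x^{(i)}}|^2\le\lambda_n/N_w$ such that $|u_{\mathbf x^{(i)}}(b_i)|^2$ is the average signal power at $b_i$, and*
$$(1-P_e)nR\le\log2+n\sum_i\log\big(1+|u_{\mathbf x^{(i)}}(b_i)|^2\big).\tag{1}$$

*Proof:* Let $\mathbf Q=\frac1n\sum_t\mathbb E[\mathbf X_t\mathbf X_t^\dagger]$. Put all of Willie's antennas at one point $w$ and combine their outputs. The resulting scalar channel has average SNR $\lambda=N_w\mathbf h_w\mathbf Q\mathbf h_w^\dagger$. Since Gaussian laws maximize entropy, its divergence from noise is at least $n(\lambda-\log(1+\lambda))$. Hence $\lambda\le\lambda_n$.

Set $\mathbf x^{(i)}=\mathbf Q\mathbf h_{b_i}^\dagger(\mathbf h_{b_i}\mathbf Q\mathbf h_{b_i}^\dagger)^{-1/2}$, or zero if the last factor is undefined. By Cauchy–Schwarz, $\mathbf x^{(i)}\mathbf x^{(i)\dagger}\preceq\mathbf Q$, which gives both constraints. Also $|u_{\mathbf x^{(i)}}(b_i)|^2=\mathbf h_{b_i}\mathbf Q\mathbf h_{b_i}^\dagger$. Fano's inequality and the maximum-entropy bound at each of Bob's antennas give (1). ∎

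The next lemma is a version of the resolvability argument of [3], with the bound of [18].

**Lemma 2.** *Fix $\nu\ge1$ and $0<\delta'<\delta$, and let $\lambda=\sqrt{2\delta'/(\nu n)}$. For an input $\mathbf s\in\mathbb C^{\nu\times n}$, suppose Bob observes $\sqrt{\rho_i}\,s_{i,t}$ and Willie observes $\sqrt\lambda\,s_{i,t}$, in unit noise. Put $B=n\sum_i\log(1+\rho_i)$ and $E=\nu n\lambda$, and assume $B\to\infty$. Then codewords with $\|\mathbf s\|^2\le2\nu n$ achieve the following covertly.*

- *With a key, $nR=(1-o(1))B$.*
- *If $\liminf B/E>1$, then without a key $nR=(1-o(1))B$, and without a key and with IS $nR=(1-o(1))(B-E)$.*

*Proof:* Let $L=\lceil e^{E+n^{1/3}}\rceil$. Draw codewords $\mathbf s(m,l)$, $l\le L$, independently from the standard Gaussian law conditioned on $\|\mathbf s\|^2\le\nu n(1+n^{-1/4})$. By Chebyshev's inequality, this law is at most $1+\zeta$ times the Gaussian law, with $\zeta\to0$. Information densities below refer to Gaussian inputs.

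*Reliability.* Bob's information density has mean $B$ and variance $2n\sum_i\rho_i/(1+\rho_i)\le2B$. Use a threshold decoder at level $B-B^{2/3}$. With at most $e^{B-2B^{2/3}}$ candidates, its expected error is at most $(1+\zeta)(2B^{-1/3}+e^{-B^{2/3}})\to0$.

With a key, $l$ is the key. Without a key, Bob decodes $(m,l)$. Then $l$ is private randomness if IS is required, and part of the message otherwise. This gives the stated rates.

*Covertness and secrecy.* Let $\bar{\mathbb P}=\mathcal{CN}(0,(1+\lambda)\mathbf I)$ and let $\imath$ be Willie's information density. For Gaussian inputs and $0<\sigma\le1$,
$$\mathbb E\,e^{\sigma\imath}=\Big[\frac{(1+\lambda)^\sigma}{1-\sigma^2\lambda/(1+\lambda)}\Big]^{\nu n}\le e^{(\sigma+\sigma^2)E}.$$
Apply Jensen's inequality to the codewords that were not sent, and use $\log(1+a)\le a^\sigma/\sigma$. Averaging over codebooks gives
$$\mathbb E\,\mathcal D(\mathbb P_{\mathbf Y_w^n|m}\|\bar{\mathbb P})\le\mathbb E\log\big(1+\zeta+e^{\imath}/L\big)\le\zeta+\frac{1+\zeta}{\sigma}\,e^{-\sigma n^{1/3}+\sigma^2E}.$$
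This tends to zero for $\sigma=n^{-1/4}$. Fix a codebook for which the error probability and the average of this divergence over $m$ both vanish. That average is the mutual information between $m$ and $\mathbf Y_w^n$ plus $\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\bar{\mathbb P})$, so both terms vanish.

Finally, $\log\frac{d\bar{\mathbb P}}{d\mathbb P_0}(\mathbf y)=\frac{\lambda}{1+\lambda}\|\mathbf y\|^2-\nu n\log(1+\lambda)$. The bound on the codeword energies then gives
$$\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\mathbb P_0)\le o(1)+\nu n\big(\lambda-\log(1+\lambda)+\lambda^2n^{-1/4}\big)\le\delta'+o(1).\qquad∎$$

We apply Lemma 2 by sending $\mathbf X_t=\sum_is_{i,t}\mathbf x^{(i)}$. Suppose that
$$\|\mathbf x^{(i)}\|^2\le\frac{P}{2\nu^2},\qquad\sup_{\mathcal W}|u_{\mathbf x^{(i)}}|^2\le\frac{\lambda}{\nu N_w}.\tag{2}$$
Then the power constraint holds. For all his positions, Willie's effective $N_w\times\nu$ matrix $\mathbf F$ has norm at most $\sqrt\lambda$. His output is obtained from the one in Lemma 2 by multiplying by $\mathbf F/\sqrt\lambda$ and adding noise of covariance $\mathbf I-\mathbf F\mathbf F^\dagger/\lambda$. Covertness and IS follow by data processing.

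## Appendix B: Decay Profiles of Waves

Let $u_k$ solve $(\Delta+q)u_k=0$ in an open set $D$, and let $\tau_k\to\infty$. Assume $|u_k|\le e^{\mathcal O(\tau_k)}$ on compact subsets. The *profile* of the sequence is
$$U(y)=\lim_{\varepsilon\downarrow0}\limsup_{k\to\infty}\frac1{\tau_k}\log\sup_{|y'-y|<\varepsilon}|u_k(y')|\in[-\infty,\infty).$$
It is upper semicontinuous. A finite covering argument and (G3) show that, for compact $F\subset D$ and continuous $\varphi$,
$$\limsup_k\frac1{\tau_k}\log\sup_Fe^{-\tau_k\varphi}\big(|u_k|+|\nabla u_k|\big)\le\max_F(U-\varphi).\tag{3}$$
We count the constant $-\infty$ as subharmonic.

**Lemma 3.**

*(a) If $D$ is connected and $U$ attains a finite maximum, then $U$ is constant.*

*(b) If $d=2$, then $U$ is subharmonic.*

*(c) If $d=3$ and $D$, $q$, $u_k$ are invariant under rotations about an axis, then the restriction of $U$ to a plane $\Pi$ through the axis is subharmonic on $D\cap\Pi$, including on the axis.*

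*Proof:*

**1) Carleman estimates.** Let $\varphi$ be smooth and real near $y_0$. Consider two conditions at $y_0$.

- **(C1)** The dimension is two and $\Delta\varphi<0$.
- **(C2)** $\nabla\varphi\ne0$, and $\varphi''(X,X)+\varphi''(\xi,\xi)<0$ for $X=\nabla\varphi/|\nabla\varphi|$ and all unit vectors $\xi\perp X$.

Under either condition, for large $\tau$ and all $f\in H^2$ supported near $y_0$,
$$\|e^{-\tau\varphi}f\|_2+\|e^{-\tau\varphi}\nabla f\|_2\le C\tau^{-1/2}\|e^{-\tau\varphi}\Delta f\|_2 .\tag{4}$$
Under (C2), this is Hörmander's Carleman estimate [19, Thm. 3.5]. Indeed, (C2) is its sub-ellipticity condition for the weight $-\varphi$.

Under (C1), we use the commutator argument of [20]. The operator $S=e^{-\tau\varphi}\bar\partial e^{\tau\varphi}$ satisfies $S^*S-SS^*=-\frac\tau2\Delta\varphi$. Therefore
$$\|e^{-\tau\varphi}\bar\partial g\|_2^2\ge c\tau\|e^{-\tau\varphi}g\|_2^2$$
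for $g$ supported near $y_0$. By conjugation, the same holds for $\partial$. Apply these inequalities to $\partial f$, $\bar\partial f$ and $f$, and use $\Delta=4\partial\bar\partial$.

**2) No touching.** Suppose $|\Delta u_k|\le C(|u_k|+|\nabla u_k|)$ near $y_0$, and $\varphi$ satisfies (C1) or (C2). We claim that $U-\varphi$ has no finite local maximum at $y_0$.

Otherwise, add $|y-y_0|^4$ and a constant to $\varphi$, so that the maximum is strict and equals zero. Let $\chi$ be a cutoff with small support that equals one near $y_0$. Apply (4) to $\chi u_k$. For large $k$, the lower-order terms are absorbed by the left side.

What remains on the right is supported where $\nabla\chi\neq0$, and there $U-\varphi\le-2c$. By (3), $\|e^{-\tau_k\varphi}\chi u_k\|_2\le e^{-c\tau_k}$ for large $k$. Applying (G3) on arbitrarily small balls around $y_0$ gives $U(y_0)\le\varphi(y_0)-c$, a contradiction.

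**3) Proof of (a).** Normalize the maximum to zero. If $U$ is not constant, some closed ball in $D$, with center $p$ and radius $\varrho$, meets the closed set $\{U=0\}$ only at one boundary point $y_0$. Put
$$\varphi=-\varepsilon\big(e^{-\Lambda|y-p|^2}-e^{-\Lambda\varrho^2}\big),\qquad\Lambda>4/\varrho^2 .$$
Take a small ball around $y_0$, of radius less than $\varrho/2$. For small $\varepsilon$, we have $U-\varphi<0$ on its boundary and $U-\varphi=0$ at $y_0$. So $U-\varphi$ has an interior maximum. On this ball $\nabla\varphi\ne0$ and
$$\varphi''(X,X)+\varphi''(\xi,\xi)=4\varepsilon\Lambda e^{-\Lambda|y-p|^2}\big(1-\Lambda|y-p|^2\big)<0.$$
This contradicts step 2.

**4) Proof of (b).** Suppose a harmonic function $h$ dominates $U$ on the boundary of a disc but not inside it. For small $\varepsilon$, the function $U-(h-\varepsilon|y|^2)$ then has an interior maximum. This contradicts step 2 under (C1).

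**5) Proof of (c).** Use coordinates $(y_1,y_2,z)$, with $\Pi=\{y_2=0\}$ and $r=(y_1^2+y_2^2)^{1/2}$. As in step 4, it suffices to exclude a strict finite local maximum of $U-\varphi$ on $\Pi$, where $\varphi$ has negative planar Laplacian.

Off the axis, $u_k$ satisfies the planar equation
$$\partial_{y_1}^2u_k+\partial_z^2u_k=-y_1^{-1}\partial_{y_1}u_k-qu_k .$$
So step 2 applies in $\Pi$ under (C1).

Now let the maximum lie on the axis. For small $\varepsilon>0$, the function $U-\varphi+\varepsilon|y_1|$ has a finite local maximum at a nearby point $y_*$. The previous case, applied to $\varphi-\varepsilon|y_1|$, shows that $y_*=(0,0,z_*)$ is on the axis. Average the maximum inequality over $\pm y_1$ and use rotation invariance. For some $a\in\mathbb R$, we obtain in a three-dimensional neighborhood of $y_*$ that
$$U(y)\le U(y_*)+a(z-z_*)-\varepsilon r+C|y-y_*|^2 .$$
Define
$$\psi=U(y_*)+a(z-z_*)+\tfrac\varepsilon2y_1-\Lambda y_1^2+C|y-y_*|^2 .$$
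Where $\Lambda|y_1|\le\varepsilon/2$, we have $-\varepsilon r\le\frac\varepsilon2y_1-\Lambda y_1^2$. Thus $U-\psi$ has a local maximum at $y_*$ in $\mathbb R^3$.

The gradient $\nabla\psi(y_*)=(\varepsilon/2,0,a)$ does not depend on $\Lambda$, and its first component is nonzero. Hence $\psi''(X,X)+\psi''(\xi,\xi)\le4C-2\Lambda X_1^2<0$ for large $\Lambda$. This contradicts step 2 under (C2). ∎

We also use two facts of planar potential theory [14, Secs. 3.8 and 4.3].

- A subharmonic function defined near a closed disc, and at most $m$ in its interior, is at most $m$ on the closed disc.
- *Two-constants theorem.* Let a subharmonic function be at most $m'$ in a domain with non-polar boundary. Let its upper limits be at most $m\le m'$ on a boundary set whose harmonic measure from $y$ is $p$. Then its value at $y$ is at most $pm+(1-p)m'$. Single points, including $\infty$, have harmonic measure zero.

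The set $\mathcal W\cap\Pi$ is a union of closed discs whose interiors lie in the interior of $\mathcal W$. This follows from the smooth boundary, and it is preserved by revolution. The same is true of $\mathcal A\cap\Pi$ when $\mathcal A$ is solid. By the first fact, bounds on a profile in these interiors extend to the closed sections.

## Appendix C: Proof of Theorem 1

Put $\tau=\frac12\log T$. A factor $1\pm o(1)$ in the rate can be absorbed in $T^{o(1)}$. Indeed, by the mean value theorem, $(1+\rho)^{1\pm o(1)}=1+\rho\,T^{o(1)}$ whenever $0\le\rho\le T^2$.

**Converse:** Take $\mathbf x^{(i)}$ from Lemma 1, so that $\|\mathbf x^{(i)}\|_1\le\sqrt{N_aP}$. Put $u=u_{\mathbf x^{(i)}}/\sqrt{N_a}$. By (G1), $u$ is bounded uniformly in $n$ at any positive distance from $\mathcal A$. By Lemma 1, $|u|\le Ce^{-\tau}$ on $\mathcal W$.

In Setting 3, replace $u$ by its average over rotations. This preserves the equation, both bounds, and the value at $b_i$. In Setting 1, $u$ is already invariant.

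By Lemma 3, the profile $U$ is subharmonic on $\Pi\setminus\mathcal A$. It satisfies $U\le0$ there and $U\le-1$ on $\mathcal W\cap\Pi$. The two-constants theorem gives $U(b_i)\le-\omega_i$, that is,
$$|u_{\mathbf x^{(i)}}(b_i)|^2\le N_aT^{-\omega_i+o(1)} .$$
Insert this in (1). The term $\log2$ is negligible because $nN_a/T=\sqrt n/N_w\to\infty$.

**Achievability:** Let $J=\{i:\omega_i<1\}$ and suppose first that $J\ne\emptyset$. Fix $\theta\in(0,1)$ and put $t_i=e^{-\tau(\omega_i+\theta)}$. We claim that, for all large $n$ and each $i\in J$, there is an input with
$$\|\mathbf x\|\le N_a^{-1/2},\qquad\sup_{\mathcal W}|u_{\mathbf x}|\le e^{-\tau},\qquad u_{\mathbf x}(b_j)=t_i\mathbb 1\{j=i\}\quad(j\in J).\tag{5}$$
Suppose that the claim fails along a subsequence.

**1) The reciprocal field.** The first two constraints in (5) define the unit ball of the norm
$$\max\Big\{\sqrt{N_a}\|\mathbf x\|,\ e^\tau\sup_{\mathcal W}|u_{\mathbf x}|\Big\}.$$
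The image of this ball under $\mathbf x\mapsto(u_{\mathbf x}(b_j))_{j\in J}$ is compact, convex and balanced. By separation, there are coefficients $c_j$ such that the functional $\sum_jc_ju_{\mathbf x}(b_j)$ has dual norm less than $t_i|c_i|$.

By the Hahn–Banach theorem, this functional splits into two parts whose dual norms, with respect to the two terms of the maximum, have sum less than $t_i|c_i|$. The dual ball of $\sup_{\mathcal W}|u_{\mathbf x}|$ is the closed absolutely convex hull of the evaluations at points of $\mathcal W$. Since the inequality is strict, we may take the second part to be a finite combination $\sum_l\mu_lu_{\mathbf x}(w_l)$ with $w_l\in\mathcal W$.

By the symmetry of $G$, the first part is then $\sum_jv(a_j)x_j$, where
$$v=\sum_{j\in J}c_jG(\cdot,b_j)-\sum_l\mu_lG(\cdot,w_l).$$
Thus
$$\Big(\frac1{N_a}\sum_j|v(a_j)|^2\Big)^{1/2}+e^{-\tau}\sum_l|\mu_l|\le\max_{j\in J}t_j|c_j| .$$
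Rescale so that the right side equals $e^{-\tau}$. Pass to a subsequence on which the maximizing index is fixed, and call it $i$. Then
$$\frac1{N_a}\sum_j|v(a_j)|^2\le e^{-2\tau},\quad\sum_l|\mu_l|\le1,\quad|c_j|\le e^{\theta\tau},\quad|c_i|=e^{\tau(\omega_i+\theta-1)}.\tag{6}$$

Let $\bar v$ be the average of $v$ over rotations, with $\bar v=v$ in Setting 2. It is a solution away from $\mathcal W$ and the orbits of the $b_j$, and these orbits meet $\Pi$ in a finite set. By (6) and (G1), its profile satisfies $V\le\theta$. By Lemma 3, $V$ is subharmonic on the corresponding part of $\Pi$.

**2) From the antennas to the aperture.** Let $y_0$ be a relative interior point of $\mathcal A$. In a fixed ball around $y_0$, we have $|v|\le Ce^\tau$, and $v(y)e^{\kappa t}$ is harmonic in $(y,t)$. Hence $v$ extends holomorphically to a fixed complex neighborhood of $y_0$, with a bound $Ce^\tau$. On a smaller fixed complex neighborhood, its Taylor polynomial $p$ of degree $m=\lceil3\tau\rceil$ satisfies
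$$|v-p|\le Ce^\tau2^{-m}\le Ce^{-\tau}.$$

Take a small fixed $k$-dimensional cube $F\subset\mathcal A$ centered at $y_0$, where $k=\dim\mathcal A$. Markov's polynomial inequality bounds the derivatives of $p$ along $F$ by $Cm^2\max_F|p|$. So $|p|\ge\frac12\max_F|p|$ on a subcube of side $cm^{-2}$.

The hypothesis $N_a\ge\log^7n$ gives $m^2=o(N_a^{1/3})$. By Definition 2, the subcube therefore contains at least $cN_am^{-2k}$ antennas. With (6), this yields
$$\max_F|p|+\max_F|v|\le Cm^ke^{-\tau}.\tag{7}$$
If $\mathcal A$ is solid, the bound on $v$ holds on every compact subset of its interior, and thus also for $\bar v$. So $V\le-1$ on $\mathcal A\cap\Pi$.

If $\mathcal A$ is a segment, write $y_0=(0,0,z_0)$ and let $f(z)$ be the common restriction of $v$ and $\bar v$ to the axis. For small $\varepsilon$ and complex $z$ with $|z-z_0|\le\varepsilon$, Bernstein's inequality for polynomials gives $|p(z)|\le e^{Cm\varepsilon}\max_F|p|$. Hence $|f|\le H\triangleq e^{\tau(-1+C\varepsilon+o(1))}$ on this disc. The Helmholtz equation determines the Taylor series of $\bar v$ in $r$:
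$$\bar v(r,z)=\sum_{j\ge0}\frac{(-1)^j(r/2)^{2j}}{(j!)^2}(\partial_z^2+\kappa^2)^jf(z).$$
For $|z-z_0|\le\varepsilon/2$ and $\kappa\varepsilon\le2$, Cauchy's estimates bound the last factor by $(2j)!\,(8/\varepsilon^2)^jH$. Thus $|\bar v|\le2H$ when also $r\le\varepsilon/4$. Letting $\varepsilon\downarrow0$ shows that $V\le-1$ on the segment, except possibly at its endpoints.

In all settings, the two-constants theorem now gives, in a punctured neighborhood of $b_i$ in $\Pi$,
$$V\le-(1-\omega)+\theta\omega.\tag{8}$$

**3) Recovering the source at Bob.** Choose a solution $g$ near the orbit of $b_i$ with $g(b_i)\ne0$, invariant in Settings 1 and 3. In Setting 1, take $g=e^{\mathrm i\kappa z}$. Otherwise, take the solution with boundary value one on a small ball centered at $b_i$. If the ball is small enough, this solution is unique and uniformly close to one.

Let $\chi$ be a cutoff that equals one near the orbit and is supported close to it, again invariant in Settings 1 and 3. Then
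$$-c_i\,g(b_i)=\int v\,(\Delta+q)(\chi g)=\int\bar v\,\big(2\nabla\chi\cdot\nabla g+g\Delta\chi\big).$$
Consequently,
$$|c_i|\le C\sup_{\operatorname{supp}\nabla\chi}|\bar v| .\tag{9}$$
Combine (3), (6), (8) and (9), and shrink the support of $\chi$. Since $\omega$ is continuous at $b_i$,
$$\omega_i+\theta-1\le-(1-\omega_i)+\theta\omega_i .$$
This contradicts $\omega_i<1$, and so proves (5).

**4) Coding.** Let $\theta\to0$ slowly, and multiply the inputs in (5) by $c\sqrt{N_a}$. For small $c$, they satisfy (2) with $\nu=|J|$ and $\delta'=\delta/2$. At his antennas in $J$, Bob sees parallel channels with
$$\rho_i=N_aT^{-\omega_i-o(1)} .$$
Since $n\rho_i\to\infty$, Lemma 2 applies. The terms of the theorem with $\omega_j=1$ are negligible beside those in $J$. If $N_w=n^{o(1)}$, then $\sqrt n\rho_i=T^{1-\omega_i-o(1)}\to\infty$. So $B/E\to\infty$, and the rate is achieved without a key and with IS.

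It remains to treat $J=\emptyset$. The function $G(b_1,\cdot)$ does not vanish identically on $\mathcal A$. This is explicit in Setting 1, and it follows from unique continuation for a solid aperture. For large $n$, some antenna therefore has $|G(b_1,a_j)|\ge c$. Using this antenna alone, with amplitude $c'(N_w\sqrt n)^{-1/2}$, satisfies (2) and gives $\rho_1\ge c''N_a/T$. Lemma 2 with a key completes the proof. ∎

## Appendix D: Proof of Theorem 2

**Converse, part 1:** The components of $\mathbb R^d\setminus\mathcal W$ are finite in number and have disjoint closures. Choose a smooth $\chi$ that equals one near the components containing Bob's antennas, vanishes near the others, and is constant outside a ball. Then $\chi$ vanishes near $\mathcal A$, and $\nabla\chi$ has compact support in the interior of $\mathcal W$.

For any field $u=u_{\mathbf x}$, the function $\chi u$ is outgoing. By (G2) and (G3),
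$$|u(b_i)|=\Big|\int G(b_i,y)\big(2\nabla\chi\cdot\nabla u+u\Delta\chi\big)dy\Big|\le C\sup_{\operatorname{supp}\nabla\chi}|G(b_i,\cdot)|\ \sup_{\mathcal W}|u| .\tag{10}$$
The constant depends neither on the array nor on $P$. Lemma 1 now gives $nR=\mathcal O(n\lambda_n)=\mathcal O(\sqrt n)$.

**Converse, part 3:** We claim that there is $\alpha>0$ such that, for large $\tau$ and every array, the conditions $\|\mathbf x\|_1\le1$ and $\sup_{\mathcal W}|u_{\mathbf x}|\le e^{-\tau}$ imply $|u_{\mathbf x}(b_i)|\le e^{-2\alpha\tau}$.

Otherwise there is a sequence of such fields with $\tau_k\to\infty$ and $|u_k(b_i)|\ge e^{-\tau_k/k}$. Its profile has $U\le0$ off $\mathcal A$, $U(b_i)=0$, and $U\le-1$ in the interior of $\mathcal W$. The component of $\mathbb R^d\setminus\mathcal A$ containing $b_i$ meets that interior. This contradicts Lemma 3(a).

Apply the claim to $\mathbf x^{(i)}/(C\sqrt{N_a})$ with $\tau=\frac12\log T$. It gives $|u_{\mathbf x^{(i)}}(b_i)|^2\le C^2N_aT^{-2\alpha}$, and (1) proves part 3.

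**Achievability, part 2:** Let $b$ be an antenna of Bob that is joined to $\mathcal A$ outside $\mathcal W$. We claim that, for some $\beta'<1$ and all large $n$, (5) holds for this one antenna with target value $e^{-\beta'\tau}$.

Otherwise it fails along a subsequence with exponents tending to one. Step 1 of Appendix C, without averaging, gives a field $v$ with $\sum_l|\mu_l|\le1$. Its coefficient at $b$ has modulus $e^{-o(\tau)}\le1$. Its profile therefore satisfies $V\le0$ off $\mathcal W\cup\{b\}$.

By (7), $V\le-1$ in the interior of $\mathcal A$. By (9) and (3), $V=0$ at some point close to $b$. That point and part of the interior of $\mathcal A$ lie in one component of $\mathbb R^d\setminus(\mathcal W\cup\{b\})$. This contradicts Lemma 3(a).

Step 4 of Appendix C now proves part 2 for any $\beta\in(\beta',1)$. ∎

## Appendix E: Proof of Theorem 3

We have $\Gamma<\infty$ by (10), and $\Gamma>0$ because $G(b,\cdot)\not\equiv0$ on $\mathcal A$. If $\mathcal W$ is a bounded shell around $\mathcal A$, then (10) also shows that $\Gamma\to0$ as $|b|\to\infty$.

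**Converse:** By Lemma 1, Bob's average signal power is at most $\Gamma^2\lambda_n$. So the scaling is at most $\sqrt2\,\Gamma^2$.

**1) The virtual warden.** Fix a bounded random input $\mathbf X^n$. For a receiver with channel matrix $\mathbf H$, the divergence of the output from noise depends only on $\mathbf W=\mathbf H^\dagger\mathbf H$, and it equals
$$\mathcal D(\mathbf W)=n\operatorname{tr}(\mathbf Q\mathbf W)-\mathrm I(\mathbf X^n;\mathbf Y^n).$$
For any fixed bounded input, the mutual information of a linear Gaussian channel is concave in the matrix SNR $\mathbf W$ [21]. Thus $\mathcal D(\mathbf W)$ is convex. It is nondecreasing by data processing.

By the definition of $\Gamma$ and separation of convex sets, $\mathbf h_b/\Gamma$ is a limit of vectors $\mathbf h=\sum_lp_le^{\mathrm i\phi_l}\mathbf h_{w_l}$, where $(p_l)$ is a probability vector and $w_l\in\mathcal W$. By Cauchy–Schwarz, $\mathbf h^\dagger\mathbf h\preceq\sum_lp_l\mathbf h_{w_l}^\dagger\mathbf h_{w_l}$.

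Let $\tilde Y^n$ be the output of the channel $\mathbf h_b/\Gamma$. Convexity, monotonicity and lower semicontinuity give
$$\mathcal D(\mathbb P_{\tilde Y^n}\|\mathbb P_0)\le\delta .\tag{11}$$
The same argument applies to the divergence conditioned on $M$, which equals $\mathrm I(M;\mathbf Y^n)+\mathcal D(\mathbf W)$. Under IS, it gives $\mathrm I(M;\tilde Y^n)\le\delta+o(1)$.

**2) The case $\Gamma>1$ with IS.** Here $\tilde Y^n$ is a degraded version of $Y_b^n$. Using this, and then concavity in the SNR,
$$\mathrm I(M;Y_b^n)-\mathrm I(M;\tilde Y^n)\le\mathrm I(\mathbf X^n;Y_b^n)-\mathrm I(\mathbf X^n;\tilde Y^n)\le(\Gamma^2-1)\,\mathrm I(\mathbf X^n;\tilde Y^n)\le(\Gamma^2-1)n\lambda_n .$$
Fano's inequality bounds the keyless scaling with IS by $\sqrt2(\Gamma^2-1)$.

**3) The case $\Gamma\le1$.** By (11) and data processing, $\mathcal D(\mathbb P_{Y_b^n}\|\mathbb P_0)\le\delta$. Let $K=e^{nR}$, and assume $K>8$. Let $f_m$ be the density of Bob's output given message $m$, relative to $\mathbb P_0$, and put $f=\frac1K\sum_mf_m$.

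Without a key, the decoding sets $D_m$ are disjoint. So the probability of decoding correctly while $f_M(Y_b^n)\le K/8$ is at most $\frac1K\sum_m\frac K8\mathbb P_0(D_m)\le\frac18$.

Also $f_M\le Kf$ and $\mathbb E[\log f(Y_b^n)]^+\le\delta+1$. By Markov's inequality, $f_M(Y_b^n)>Ke^{8(\delta+1)}$ has probability at most $\frac18$. Since $P_e\le\frac12$,
$$\mathbb P\big[K/8<f_M(Y_b^n)\le Ke^{8(\delta+1)}\big]\ge\tfrac14 .\tag{12}$$

Each $f_m$ is a mixture of exponentials of affine functions, so it is smooth and log-convex. We use Lehec's form [22, Thm. 4] of the Eldan–Lee inequality [23]. It states that if $Y$ has a smooth log-convex density $g$ relative to a standard Gaussian law, in any dimension, then
$$\mathbb P[t<g(Y)\le et]\le\frac{C}{\sqrt{\log t}}\qquad(t>1),$$
with an absolute constant $C$.

At most $8\delta+12$ such intervals, each with $t\ge K/8$, cover the interval in (12). Hence $\frac14\le C(8\delta+12)/\sqrt{\log(K/8)}$, which proves part 3.

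**Achievability:** Fix $0<\Gamma'<\Gamma$. Choose a finite array and an input with $\sup_{\mathcal W}|u_{\mathbf x}|<1$ and $|u_{\mathbf x}(b)|>\Gamma'$. By (G1) and (G3), $G(y,\cdot)$ is uniformly continuous on $\mathcal A$, uniformly in $y\in\mathcal W\cup\{b\}$. For large $n$, both inequalities therefore survive when each source is moved to a nearest antenna of the given array.

Multiply this input by $\sqrt\lambda$. For large $n$ it satisfies (2) with $\nu=1$, and it gives $\rho_1\ge\Gamma'^2\lambda$. Apply Lemma 2, and let $\Gamma'\uparrow\Gamma$ and $\delta'\uparrow\delta$. This gives the scalings in parts 1 and 2. ∎
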